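\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mD}{\bm{D}}
\newcommand{\mE}{\bm{E}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mU}{\bm{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Rand-Proj-Spatial Error Bound\\ Using Two Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
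We revisit distributed mean estimation when each client may send only $k$ linear measurements of its $d$-dimensional vector. The Rand-Proj-Spatial estimator of Jiang, Sharma and Joshi takes these measurements with the Subsampled Randomized Hadamard Transform (SRHT) and decodes them jointly. Their main theorem bounds its mean squared error when the client vectors coincide. However, its proof conditions on the eigenvectors of a random matrix, and uses a conditional identity that can fail. We give a short, complete proof that needs no eigendecomposition. Two substitutions in the random signs show that the server's projection matrix has a scalar mean, and the exact error follows in one line. The same substitutions also give the error, and the best decoder in the family, at every nonnegative level of correlation.
\end{abstract}

\section{Introduction}

In distributed optimization and Federated Learning, a server repeatedly averages vectors held by $n$ clients. These vectors are often too long to send in full, which leads to \emph{distributed mean estimation} (DME) under a communication budget. The basic sparsifier, Rand-$k$, has each client report $k$ random coordinates out of $d$ \cite{konecny}. When the vectors resemble one another, the server can do better by decoding the reports together, as in Rand-$k$-Spatial \cite{spatial}.

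Jiang, Sharma and Joshi \cite{jsj} replace the coordinates by $k$ SRHT measurements, and call the resulting estimator Rand-Proj-Spatial. Their main theorem \cite[Theorem 4.3]{jsj} concerns clients that all hold the same vector $\x$, with $nk\le d$. It bounds the mean squared error by
\[
\Big[\frac{d}{(1-\delta)nk+\delta k}-1\Big]\|\x\|_2^2,
\]
where $\delta$ is the probability that the $nk$ measurement directions are linearly dependent.

Their proof is the only one we know. It diagonalizes a random matrix, conditions on the eigenbasis, splits according to the rank, and evaluates two matrix moments. Its central step is an appeal to symmetry \emph{given the eigenbasis}. That step is not proved, and Appendix~\ref{app:gap} shows that the conditional identity it uses can fail. This raises a question.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\emph{Can the error be read directly from the definition of the SRHT, without looking at eigenvectors?}}}
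\medskip

The estimate is a multiple of $\mP\x$, where $\mP$ projects onto the span of all the measurement directions. So the task is to find $\E[\mP]$. For Gaussian measurements, rotation invariance would settle this, but the SRHT is discrete. For one client, averaging over the sampled rows would settle it, but with several clients $\mP$ is not the sum of their projections.

We use two substitutions in the random signs instead. Negating the signs at one coordinate shows that $\E[\mP]$ is diagonal. Shifting the signs by a bitwise XOR shows that its diagonal is constant. The trace then identifies the constant.

Our contributions are the following.
\begin{enumerate}
\item We prove the main theorem of \cite{jsj} from first principles, with the exact value of the error (Theorem~\ref{thm:full}). The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:full}. It evaluates one matrix expectation and relies on no cited result.
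\item We deduce the no-correlation theorem of \cite{jsj} from the case of a single client (Theorem~\ref{thm:none}).
\item As a by-product, we treat intermediate correlation, which \cite{jsj} studies by simulation. We show that the decoder proposed there is the best unbiased member of its family (Theorem~\ref{thm:general}).
\end{enumerate}

\section{Related Work}

\textbf{Correlation in DME.}
DME under communication limits is studied in \cite{suresh,konecny}. Jhunjhunwala et al.\ \cite{spatial} compute the error of Rand-$k$-Spatial and find its best decoder for each level of correlation. Our Theorem~\ref{thm:general} is the SRHT counterpart of their Theorems 1 and 2. The estimator analyzed here and the conclusions of Theorems~\ref{thm:full} and~\ref{thm:none} are due to \cite{jsj}. The exact error in Theorem~\ref{thm:full} also appears in the course of their calculation.

\medskip\noindent
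\textbf{Expected Projections in Sketching.}
For background on the SRHT, see \cite{ailon,tropp}. The mean projection onto the row space of a single sketch is a familiar object \cite{pw}. Yang \cite{yang} records that it is scalar for one SRHT and, under symmetry conditions, for sign and sparse sketches. We need this property for the joint row space of several SRHTs.

\medskip\noindent
\textbf{Averaging over Symmetries.}
That a matrix with enough symmetries must be scalar is the classical idea of Schur's lemma. It underlies tight frames built from group orbits \cite{vale}, and the averaging over bit flips and phase flips in the quantum one-time pad \cite{ambainis}. Bartan and Pilanci \cite{bartan} apply it to Gaussian sketches, using all signed permutations. We borrow this idea. Our observation is that sign flips and XOR shifts, which are enough for it, preserve the joint law of the clients' row spaces.

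\section{Preliminaries}

\textbf{Notation.}
Let $d=2^m$. We index coordinates by bit strings $u,v\in\{0,1\}^m$, and write $\oplus$ for bitwise XOR. The symbol $\dagger$ denotes the Moore--Penrose pseudoinverse. A real function acts on a symmetric matrix through its eigenvalues.

\medskip\noindent
\textbf{Problem Setup and Error Metric.}
Client $i\in\{1,\dots,n\}$ has a fixed vector $\x_i\in\R^d$, and the server estimates $\bar\x=\frac1n\sum_i\x_i$. An estimate $\widehat\x$ is judged by its mean squared error (MSE), $\E\|\widehat\x-\bar\x\|_2^2$. When the vectors are not all zero, their correlation is measured by
\[
\gR=\frac{\sum_{i\ne l}\langle\x_i,\x_l\rangle}{\sum_i\|\x_i\|_2^2}\in[-1,n-1].
\]

\noindent
\textbf{The Rand-Proj-Spatial Family.}
Client $i$ sends $\mG_i\x_i\in\R^k$, where $\mG_i=d^{-1/2}\mE_i\mH\mD_i$ is an SRHT. Here $\mH_{au}=(-1)^{a\cdot u}$ is the Walsh--Hadamard matrix. The matrix $\mE_i$ selects a uniformly random set $A_i$ of $k$ rows, and $\mD_i$ is diagonal with uniformly random signs $\eps_i(u)$. All the sets and signs are independent. Each $\mG_i$ has $k$ orthonormal rows. Given a function $T:\R\to\R$ and a scalar $\bb$, the server returns
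\begin{equation}\label{eq:est}
\widehat\x=\bb\,T(\mS)^\dagger\sum_{i=1}^n\mG_i^T\mG_i\x_i,
\qquad\text{where}\quad \mS=\sum_{i=1}^n\mG_i^T\mG_i .
\end{equation}

\section{The Error of Rand-Proj-Spatial}

Let $\mP=\mS^\dagger\mS$ be the orthogonal projection onto the range of $\mS$, and let $r=\E[\rank\mS]$. The analysis rests on one fact.

\begin{lemma}[Mean Projection]\label{lem:mean}
$\E[\mP]=\frac rd\,\mI_d$.
\end{lemma}

Appendix~\ref{app:lemma} gives the proof.

\begin{remark}
The proof uses only the randomness of the signs. The lemma therefore holds for any fixed row sets $A_1,\dots,A_n$ as well, even when all clients use the same set.
\end{remark}

\subsection{Case I: A Common Client Vector ($\gR=n-1$)}

If every $\x_i$ equals $\x$ and $T(\lambda)=\lambda$, then Eq.~\ref{eq:est} reads $\widehat\x=\bb\mP\x$. Since $\|\mP\x\|_2^2=\x^T\mP\x$, both the estimate and its squared error are affine in $\mP$. Lemma~\ref{lem:mean} thus gives the bias and the MSE together.

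\begin{theorem}[Full Correlation; {\cite[Theorem 4.3]{jsj}}]\label{thm:full}
Let $nk\le d$, let $\x_1=\dots=\x_n=\x$, and take $T(\lambda)=\lambda$. Put $\delta=\Pr[\rank\mS<nk]$. For $\bb=d/r$, the estimate in Eq.~\ref{eq:est} is unbiased, and
\[
\E\|\widehat\x-\bar\x\|_2^2=\Big(\frac dr-1\Big)\|\x\|_2^2
\le\Big[\frac{d}{(1-\delta)nk+\delta k}-1\Big]\|\x\|_2^2 .
\]
The upper bound on the MSE also holds for every $\bb\in[1,d/r]$, and in particular for $\bb=d/(nk)$.
\end{theorem}

Appendix~\ref{app:full} gives the proof.

\medskip\noindent
\textbf{The Normalization.}
The statement in \cite{jsj} prints $\bb=d/k$, whereas its proof derives and uses $\bb=d/r$. The printed value cannot be substituted literally in Eq.~\ref{eq:est} (Appendix~\ref{app:norm}). If it is read with the averaging factor $1/n$ used elsewhere in \cite{jsj}, it becomes $d/(nk)$. Theorem~\ref{thm:full} covers both $d/r$ and $d/(nk)$.

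\subsection{Case II: Uncorrelated Client Vectors ($\gR=0$)}

For uncorrelated vectors, \cite{jsj} takes $T\equiv1$. The server then averages $n$ independent one-client estimates, and the error equals that of Rand-$k$.

\begin{theorem}[No Correlation; {\cite[Theorem 4.4]{jsj}}]\label{thm:none}
Take $T\equiv1$ and $\bb=d/(nk)$. For any client vectors, the estimate in Eq.~\ref{eq:est} is unbiased, and
\[
\E\|\widehat\x-\bar\x\|_2^2=\frac1{n^2}\Big(\frac dk-1\Big)\sum_{i=1}^n\|\x_i\|_2^2 .
\]
\end{theorem}

Appendix~\ref{app:none} gives the proof. Here too the scaling is the one used in the proof in \cite{jsj}, rather than the one printed in the statement.

\subsection{Intermediate Degrees of Correlation}

Between the two cases, \cite{jsj} adopts from \cite{spatial} the function
\[
T_\gR(\lambda)=1+\frac{\gR}{n-1}(\lambda-1).
\]
It is evaluated there by simulation, because an analysis appears to require the distribution of both the eigenvalues and the eigenvectors of $\mS$. The two substitutions remove the eigenvectors from the problem. Below, $\lambda$ is drawn uniformly from the $d$ eigenvalues of the random matrix $\mS$, counted with multiplicity.

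\begin{theorem}[General Correlation]\label{thm:general}
Let $n\ge2$ and $N=\sum_i\|\x_i\|_2^2>0$. Put $f=1/T$, with $f=0$ where $T=0$, and suppose $\E[\lambda f(\lambda)]\ne0$. For $\bb=1/\E[\lambda f(\lambda)]$, the estimate in Eq.~\ref{eq:est} is unbiased, and
\[
\E\|\widehat\x-\bar\x\|_2^2
=\frac Nn\cdot\frac{\E[\lambda f(\lambda)^2\,T_\gR(\lambda)]}{(\E[\lambda f(\lambda)])^2}-\|\bar\x\|_2^2 .
\]
If $\gR\ge0$, the choice $T=T_\gR$ minimizes this error.
\end{theorem}

Appendix~\ref{app:general} gives the proof. The earlier theorems do not depend on this one.

\section{Limitations}

\textbf{1) The Spectrum.}
As in \cite{jsj}, the bound is stated in terms of $\delta$. We do not prove that $\delta$ is small, as the simulations there suggest, and we do not determine the law of $\lambda$.

\medskip\noindent
\textbf{2) The Transform.}
The shift uses the formula $\mH_{au}=(-1)^{a\cdot u}$ for the matrix in the standard SRHT \cite{tropp}, which is the transform adopted in \cite{jsj}. We make no claim about variants built from other Hadamard matrices.

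\section{Conclusion}

The full-correlation bound for Rand-Proj-Spatial follows from a sign flip, an XOR shift and a trace. The same argument reduces the error at any correlation level to the eigenvalues of $\mS$. Sharp non-asymptotic estimates of $r$ and of the law of $\lambda$ would make these formulas fully explicit.

\appendix

\section{Additional Details on the Original Argument}

The two examples in this appendix are not used in our proofs.

\subsection{Conditioning on the eigenbasis can destroy the symmetry}\label{app:gap}

Write $\mS=\mU\Lambda\mU^T$ with $\mU$ orthogonal and $\Lambda$ diagonal. Step (b) in \cite[Appendix C.1]{jsj} replaces $\E[\Lambda^\dagger\Lambda\mid\mU]$ by $\frac rd\mI_d$. Take $d=4$, $n=2$ and $k=1$, and let $\mathbf e=(1,0,0,0)^T$ and $\mathbf w=(0,1,1,1)^T$. With positive probability, the two measurement directions are $(\mathbf e\pm\mathbf w)/2$. Then $\mS=\frac12(\mathbf e\mathbf e^T+\mathbf w\mathbf w^T)$ has eigenvalues $\frac12,\frac32,0,0$, so some column of $\mU$ must be $\pm\mathbf e$.

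On the other hand, $\mathbf e^T\mS\mathbf e=\frac12$ for every outcome. Whenever column $j$ of $\mU$ is $\pm\mathbf e$, we therefore have $(\Lambda^\dagger\Lambda)_{jj}=1$, while $r/d\le\frac12$. So the conditional identity fails, however the eigenvectors are chosen or ordered. Its averaged consequence is true, and is Lemma~\ref{lem:mean}.

\subsection{The printed value of $\bb$}\label{app:norm}

Take $d=n=2$ and $k=1$. Up to sign, each measurement direction is uniform on the two vectors $(1,\pm1)^T/\sqrt2$. Hence $\delta=\frac12$, and the bound equals $\frac13\|\x\|_2^2$. Substituting $\bb=d/k=2$ in Eq.~\ref{eq:est} would give the error $\|(2\mP-\mI_2)\x\|_2^2=\|\x\|_2^2$, which exceeds the bound for $\x\ne0$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:mean}}\label{app:lemma}

\begin{proof}
By the definition of the SRHT,
\begin{equation}\label{eq:entries}
(\mG_i^T\mG_i)_{uv}=\frac{\eps_i(u)\,\eps_i(v)}{d}\sum_{a\in A_i}(-1)^{a\cdot(u\oplus v)} .
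\end{equation}
If $\mS$ is replaced by $\mQ\mS\mQ^T$ with $\mQ$ orthogonal, the projection $\mP$ onto its range is replaced by $\mQ\mP\mQ^T$. We apply this to two substitutions, each of which preserves the joint law of the signs.

\medskip\noindent
\textbf{Flip.} Fix $u$, and negate $\eps_i(u)$ for every $i$. By Eq.~\ref{eq:entries}, this conjugates $\mS$, and hence $\mP$, by the reflection in coordinate $u$. For $v\ne u$, the entry $\mP_{uv}$ changes sign, so $\E[\mP_{uv}]=0$.

\medskip\noindent
\textbf{Shift.} Fix $t\in\{0,1\}^m$, and replace $\eps_i(u)$ by $\eps_i(u\oplus t)$ for every $i$ and $u$. Since $(u\oplus t)\oplus(v\oplus t)=u\oplus v$, Eq.~\ref{eq:entries} shows that $\mS_{uv}$ becomes $\mS_{u\oplus t,\,v\oplus t}$. This is conjugation by a permutation matrix, so $\mP_{00}$ becomes $\mP_{tt}$. Hence $\E[\mP_{00}]=\E[\mP_{tt}]$.

\medskip\noindent
Thus $\E[\mP]$ is a multiple of $\mI_d$. Its trace is $\E[\tr\mP]=\E[\rank\mS]=r$.
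\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

\begin{proof}
\textbf{The mean.} We have $\widehat\x=\bb\mP\x$. By Lemma~\ref{lem:mean}, $\E[\widehat\x]=\bb\frac rd\x$, which equals $\x$ for $\bb=d/r$.

\medskip\noindent
\textbf{The MSE.} Since $\|\mP\x\|_2^2=\x^T\mP\x$, the lemma also gives
\[
\E\|\bb\mP\x-\x\|_2^2=\Big(1+\frac rd\,\bb(\bb-2)\Big)\|\x\|_2^2 .
\]
The factor on the right increases for $\bb\ge1$, and equals $\frac dr-1$ at $\bb=d/r$. Finally, the range of $\mS$ is spanned by the rows of the $\mG_i$. Its dimension is always between $k$ and $nk$, and is $nk$ with probability $1-\delta$. Therefore
\[
(1-\delta)nk+\delta k\le r\le nk\le d .
\]
The first inequality gives the bound, and the other two place $d/(nk)$ in $[1,d/r]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:none}}\label{app:none}

\begin{proof}
The error $\widehat\x-\bar\x$ is the average of the $n$ independent vectors $\frac dk\mG_i^T\mG_i\x_i-\x_i$. For client $i$ alone, we have $\mP=\mG_i^T\mG_i$ and $r=k$. By Theorem~\ref{thm:full} with one client, the $i$-th vector has mean zero and expected squared norm $(\frac dk-1)\|\x_i\|_2^2$. Adding these variances and dividing by $n^2$ gives the result.
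\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Write $\mP_i=\mG_i^T\mG_i$ and $\mF=f(\mS)$, so that $\widehat\x=\bb\sum_i\mF\mP_i\x_i$. By Eq.~\ref{eq:entries}, a flip or a shift conjugates all the $\mP_i$ by the same orthogonal matrix. It therefore conjugates $\mF\mP_i$ and $\mP_i\mF^2\mP_l$ by that matrix too. As in Appendix~\ref{app:lemma}, each of these products has a scalar mean, determined by its expected trace.

\medskip\noindent
\textbf{The traces.} Since $\mP_i^2=\mP_i$ and $\sum_i\mP_i=\mS$,
\begin{gather*}
\sum_i\tr(\mF\mP_i)=\tr(\mF\mS),\qquad
\sum_i\tr(\mP_i\mF^2\mP_i)=\tr(\mF^2\mS),\\
\sum_{i\ne l}\tr(\mP_i\mF^2\mP_l)=\tr\big(\mF^2(\mS^2-\mS)\big).
\end{gather*}
The $\mP_i$ are exchangeable, so within each sum all terms have the same expectation. Also $\frac1d\E[\tr g(\mS)]=\E[g(\lambda)]$ for any function $g$. Hence, for $i\ne l$,
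\begin{gather*}
\E[\mF\mP_i]=\frac{\E[\lambda f(\lambda)]}{n}\mI_d,\qquad
\E[\mP_i\mF^2\mP_i]=\frac{\E[\lambda f(\lambda)^2]}{n}\mI_d,\\
\E[\mP_i\mF^2\mP_l]=\frac{\E[\lambda(\lambda-1)f(\lambda)^2]}{n(n-1)}\mI_d .
\end{gather*}

\noindent
\textbf{The mean and the MSE.} The first identity gives $\E[\widehat\x]=\bar\x$. The other two, together with $\sum_{i\ne l}\langle\x_i,\x_l\rangle=\gR N$, give
\[
\E\|\widehat\x\|_2^2=\bb^2\,\frac Nn\,\E[\lambda f(\lambda)^2\,T_\gR(\lambda)] .
\]
Subtracting $\|\bar\x\|_2^2$ yields the stated MSE.

\medskip\noindent
\textbf{The best $T$.} If $0\le\gR\le n-1$, then $T_\gR(\lambda)>0$ for $\lambda>0$. Since $\mS$ is positive semidefinite, the Cauchy--Schwarz inequality gives
\[
(\E[\lambda f(\lambda)])^2\le
\E[\lambda f(\lambda)^2\,T_\gR(\lambda)]\cdot\E\Big[\frac{\lambda}{T_\gR(\lambda)}\Big],
\]
where the last fraction is read as $0$ at $\lambda=0$. The last expectation is positive and does not depend on $T$. Equality holds for $T=T_\gR$, so this choice minimizes the MSE.
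\end{proof}

\end{document}
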